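# The Motzkin–Straus Game against a Hidden Adversary: the complexity of global solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the max-min version of the regularized Motzkin–Straus program. A seeker puts weights on $n$ vertices, and an adversary answers with the worst graph from a hidden family, which may be exponentially large. We determine how many answers are needed to find a *global* $\varepsilon$-optimal solution. For $n^{-0.49}\le\varepsilon\le 1/100$ the number is $n^{\Theta(\ln n/\varepsilon^2)}$. More generally, we find its logarithm up to a constant factor, jointly in the dimension, the accuracy, the number of scenarios and the size of the group sought. The upper bound comes from a multistart method with closed-form steps, and holds for arbitrary families of bounded quadratic forms. The lower bound is unconditional, and holds for unweighted graphs and randomized algorithms. We also show that a small entropy term makes the classical cutting-set method nearly optimal, although without it the method can take exponentially many iterations.

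**Keywords:** maximum clique · adversarial uncertainty · global optimization · oracle complexity

## 1 Introduction

Let $\mathcal G$ be a simple graph on $V=[1:n]=\{1,\dots,n\}$ with adjacency matrix $A_{\mathcal G}$. Write $\mathbf e_i$ for the unit vectors, $\mathbf e$ for the all-ones vector, and $\Delta=\{x\in\mathbb R^n_+:\mathbf e^\top x=1\}$. The characteristic vector of a nonempty set $S$ is $x(S)=|S|^{-1}\sum_{i\in S}\mathbf e_i$. Motzkin and Straus [22] proved that the maximum of $x^\top A_{\mathcal G}x$ over $\Delta$ determines the clique number. Bomze [10] showed that, with the regularized matrix
$$U_{\mathcal G}=\tfrac12I_n+A_{\mathcal G},$$
the global maximizers are exactly the characteristic vectors of the maximum cliques.

Continuous uncertainty in such programs was studied in [13]. Bomze, Faccio, Rinaldi and Spisso [12] introduced a game with discrete uncertainty. A seeker selects vertices, and an adversary reveals the graph, from a family unknown to the seeker, in which the selection is least connected. They characterize the largest common cliques by a penalized program, and give a Frank–Wolfe method that finds stationary points. Global solutions are sought by multistart, without a guarantee. Here we ask how many rounds the seeker needs to play the game itself almost optimally.

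For one known matrix, Bomze and de Klerk [11] obtain a global $\varepsilon$-optimal point from a grid of $n^{O(1/\varepsilon)}$ sparse vectors. For $m$ scenarios, the sampling technique of [2, 20] gives a grid of size $n^{O(\ln(mn)/\varepsilon^2)}$. This technique has been applied to minmax values [19], dense subgraphs [5] and polynomial inequalities [17]; see also the recent quasi-polynomial framework [8]. The factor $\ln m$ makes the grid exponentially large when the adversary has exponentially many options.

Methods that access the adversary through an oracle have other limitations. Online learning handles convex problems [7]. For nonconvex objectives it returns a distribution over solutions [15], which need not yield one good solution. The cutting-set method [9, 23] does return one solution, but its usual packing analysis is exponential in $n$. To our knowledge, no subexponential global bound independent of $m$ was known for this game.

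Quasi-polynomial lower bounds are known for related problems. They concern restricted algorithms [16], or depend on complexity hypotheses [1]. In particular, Golowich [18] recently showed under the Exponential Time Hypothesis that free games of size $n$ require time $n^{(\ln n/\varepsilon^2)^{1-o(1)}}$, for $\varepsilon\ge2^{-o(\sqrt{\ln n})}$. Such results do not bound the number of rounds needed by a seeker with unlimited computing power.

### 1.1 Preliminary formulation

A *family* is a nonempty compact set $\mathcal U$ of symmetric $n\times n$ matrices with entries in $[0,1]$, called *scenarios*. It is a *graph family* if every scenario has the form $U_{\mathcal G}$. For $k\in[1:n]$ put
$$\Delta_k=\{x\in\Delta:\ x_i\le 1/k\text{ for all }i\}=\operatorname{conv}\{x(S):|S|=k\}.$$
We consider the problem
$$v_k(\mathcal U)=\max_{x\in\Delta_k}F(x),\qquad F(x)=\min_{U\in\mathcal U}x^\top Ux. \tag{1}$$
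For $k=1$ and graph families, this is problem (4) of [12]. Larger values of $k$ model the search for a group of at least $k$ vertices. A point $x\in\Delta_k$ is *$\varepsilon$-optimal* if $F(x)\ge v_k(\mathcal U)-\varepsilon$. Throughout, $0<\varepsilon\le1$.

**Definition 1.** An *adversary oracle* is a map that assigns to each $x\in\Delta$ one scenario attaining $F(x)$. Let $Q(n,k,m,\varepsilon)$ be the least number of calls with which a randomized algorithm finds an $\varepsilon$-optimal point with probability at least $2/3$, for every graph family with at most $m$ members and every adversary oracle. We allow $m=\infty$.

Each call reveals one scenario, as in the game described in the introduction of [12]. The algorithm of [12] uses a stronger oracle, which can list all active scenarios. At $x=\mathbf e_1$ that list is the entire graph family.

Counting calls is easy if one only wants a maximum common clique. Query a maximum clique of the intersection of the graphs revealed so far. Each failure reveals a new missing edge, so $\binom n2+1$ calls suffice. Problem (1) is different, and remains meaningful when no edge is safe.

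As an example, let $10$ divide $n$, and let the adversary disconnect any $n/10$ vertices of the complete graph. The largest common cliques are single vertices, but the uniform vector earns $0.81-0.4/n\ge0.77$. A vector supported on at most $n/10$ vertices earns at most $1/2$. Thus no sparse grid contains even a $1/4$-optimal point. A similar example appears in [19].

### 1.2 Contributions

Throughout the paper, put
$$r=\min\{n/k,\ \varepsilon^2n\}.$$
Our contributions are the following.

- We determine the complexity of the game. If $\varepsilon\le1/100$, and $r$ and $m$ exceed absolute constants, then (Theorem 3)
$$\ln Q(n,k,m,\varepsilon)=\Theta\Big(\min\Big\{\ln m,\ \frac{\ln^2r}{\varepsilon^2}\Big\}\Big).$$
For $k=1$ and $m=\infty$, this gives $n^{\Theta(\ln n/\varepsilon^2)}$ calls when $\varepsilon\ge n^{-0.49}$. It covers all accuracies down to order $n^{-1/2}$, where the complexity becomes exponential. For groups of linear size, the number of calls is bounded independently of $n$ and $m$.

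- We give a multistart algorithm that attains the bound $\exp(O(\varepsilon^{-2}\ln^2r))$ for every family, finite or not. It uses $O(n^2)$ operations per call. Its search direction combines the gradient of the revealed scenario with one random column of that scenario.

- We prove that the cutting-set method with entropic regularization is also quasi-polynomial (Theorem 4). This method is deterministic, certifies its output, and applies to polynomial payoffs of any fixed degree.

Section 2 proves the lower bound, and Section 3 the matching upper bound. Section 4 treats the cutting-set method. Section 5 derives consequences for scenario reduction, vertex sets and general polytopes, and Section 6 concludes.

## 2 Switching a few vertices hides the optimal solution

Our adversary chooses a small vertex set and complements all adjacencies between that set and the other vertices. This operation is Seidel switching [21]. We show that it can defeat any given query, while leaving almost all members of a collection of dense subsets dense. The final counting step follows Angluin's method of approximate fingerprints [3].

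### 2.1 A random sign matrix

Fix integers $h\ge h_0:=10^5$ and $b\ge1$, and set
$$s=2hb,\qquad K=5000s,\qquad N=32^hs,\qquad\gamma=1/20000,\qquad p=2^{-\gamma h^2b}.$$
We do not optimize constants. For a matrix $B$, write $B(I,J)=\sum_{i\in I,j\in J}B_{ij}$. Call an index $v\notin I$ *good for $I$* if
$$B(I,\{v\})\ge\begin{cases}0&\text{if }|I|<hb,\\ h\sqrt b/2&\text{if }|I|\ge hb.\end{cases}$$

**Lemma 1.** *There is a symmetric $N\times N$ matrix $B$, with zero diagonal and all other entries $\pm1$, such that:*

*(a) $|B(I,J)|\le6\sqrt{h\ell|I||J|}$ whenever $\ell\in\{s,K\}$ and $|I|,|J|\le\ell$;*

*(b) every set $I$ with $|I|<s$ has at least $2^hs$ good indices.*

*Proof.* Choose the entries above the diagonal independently and uniformly. For $s\le\ell\le N$, the number of subsets of $[1:N]$ with at most $\ell$ elements is at most
$$(eN/\ell)^\ell\le e^{4h\ell}. \tag{2}$$

For nonempty $I,J$, the quantity $B(I,J)$ is a sum of independent signs with coefficients in $\{0,1,2\}$. The squares of these coefficients sum to at most $2|I||J|$. By Hoeffding's inequality, the bound in (a) fails for this pair with probability at most $2e^{-9h\ell}$. By (2), property (a) fails with probability at most $4e^{-hs}$.

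Let $X$ be a sum of $t\ge1$ independent signs. Then $\mathbb EX^2=t$ and $\mathbb EX^4\le3t^2$, so the Paley–Zygmund inequality and symmetry give
$$\mathbb P(X\ge\sqrt t/2)\ge3/32>1/11.$$
If $|I|\ge hb$, split $I$ into $h$ blocks of size at least $b$. Applying this estimate to each block shows that a given $v\notin I$ is good with probability at least $11^{-h}$. If $|I|<hb$, the probability is at least $1/2$.

For fixed $I$ with $|I|<s$, these events are independent over $v\notin I$. The expected number of good indices is at least $(N/2)11^{-h}\ge2^{h+1}s$. Chernoff's inequality and (2) show that (b) fails with probability at most $\exp(4hs-2^{h-2}s)$. The two failure probabilities sum to less than one. ∎

### 2.2 The role of dense subsets

Fix such a matrix $B$. For $W\subseteq[1:N]$, let $B^W$ be obtained by changing the sign of $B_{ij}$ whenever exactly one of $i,j$ lies in $W$. Put $\mathcal W=\{W:|W|\le K\}$.

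**Lemma 2.** *For every probability vector $w\in\mathbb R^N$ there is $W\in\mathcal W$ with $w^\top B^Ww\le1/(16\sqrt b)$.*

*Proof.* Let $Y$ index the $K$ largest entries of $w$, and obtain $z$ from $w$ by setting these entries to zero. Choose $W$ uniformly among the subsets of $Y$. Since $B$ has zero diagonal,
$$\mathbb E\,w^\top B^Ww=z^\top Bz.$$
The vector $Kz$ lies in $[0,1]^N$ and has sum at most $K$. It is therefore a convex combination of indicator vectors of sets of size at most $K$. Bilinearity and Lemma 1(a) give
$$z^\top Bz\le6\sqrt{h/K}=0.06/\sqrt b.$$
Some $W$ attains at most this mean. ∎

For a set $S$ of size $s$, put $\mathcal W_S=\{W\in\mathcal W:|W\cap S|\le\gamma s\}$.

**Lemma 3.** *There is a random set $S\subseteq[1:N]$ of size $s$ such that:*

*(a) for every outcome and every $W\in\mathcal W_S$, we have $B^W(S,S)\ge s^2/(8\sqrt b)$;*

*(b) for every fixed $W\in\mathcal W$, we have $\mathbb P(W\notin\mathcal W_S)\le p$.*

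*Proof.* For $t=1,\dots,s$, choose $v_t$ uniformly among the indices good for $\{v_1,\dots,v_{t-1}\}$. Let $S=\{v_1,\dots,v_s\}$. No step decreases the sum of the entries of $B$ on the chosen set, and each of the last $hb$ steps increases it by at least $h\sqrt b$. Hence
$$B(S,S)\ge h^2b^{3/2}=s^2/(4\sqrt b).$$
For $W\in\mathcal W_S$, Lemma 1(a) yields
$$B^W(S,S)=B(S,S)-4B(S\cap W,S\setminus W)\ge\frac{s^2}{4\sqrt b}-24\sqrt{\gamma hs^3}=\frac{0.13\,s^2}{\sqrt b}.$$
This proves (a).

Now fix $W\in\mathcal W$. By Lemma 1(b), conditionally on the earlier choices, $v_t$ lies in $W$ with probability at most $K/(2^hs)\le2^{13-h}$. A union bound over the sets of more than $\gamma s$ steps gives
$$\mathbb P(|W\cap S|>\gamma s)\le2^{s+(13-h)\gamma s}\le2^{-\gamma hs/2}=p,$$
because $\gamma h/2\ge1+13\gamma$. ∎

### 2.3 From sign matrices to graphs: the lower bound

**Proposition 1.** *Suppose that $N\le n$, $2\cdot32^h\le n/k$ and $\varepsilon<1/(64\sqrt b)$. There is a graph family $\mathcal U_*$ with at most $\exp(4\cdot10^4h^2b)$ members such that:*

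*(a) any algorithm that finds an $\varepsilon$-optimal point with probability at least $2/3$, for all subfamilies of $\mathcal U_*$ and all their oracles, needs at least $2/(3p)-1$ calls;*

*(b) every subfamily with fewer than $1/p$ members has value greater than $v_k(\mathcal U_*)+\varepsilon$.*

*Proof.* Partition $V$ into classes $V_1,\dots,V_N$, each of size at least $n/(2N)$. For $W\in\mathcal W$, form the graph in which $V_i$ is completely joined to $V_j$ when $B^W_{ij}=1$, with no other edges. Let $U^W$ be its regularized matrix. Put
$$\mathcal U_*=\{U^W:W\in\mathcal W\},\qquad\mathcal U_S=\{U^W:W\in\mathcal W_S\}.$$
The bound on $|\mathcal U_*|$ follows from (2).

For $x\in\Delta$, let $w_i=\sum_{u\in V_i}x_u$. The matrix $2U^W-\mathbf e\mathbf e^\top$ has zero diagonal, off-diagonal entries $-1$ within classes, and entries $B^W_{ij}$ between classes. Thus
$$2x^\top U^Wx-1=w^\top B^Ww-\big(\|w\|_2^2-\|x\|_2^2\big). \tag{3}$$
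The last bracket lies between $0$ and $\|w\|_2^2$. Lemma 2 now gives
$$\min_{U\in\mathcal U_*}x^\top Ux\le\frac12+\frac2{64\sqrt b}\qquad\text{for all }x\in\Delta. \tag{4}$$

Take $S$ from Lemma 3, and spread mass $1/s$ uniformly over each class $V_i$ with $i\in S$. The resulting vector has entries at most $2N/(sn)\le1/k$, and its class masses satisfy $\|w\|_2^2=1/s$. By (3) and Lemma 3(a),
$$v_k(\mathcal U_S)\ge\frac12+\frac1{16\sqrt b}-\frac1{2s}\ge\frac12+\frac3{64\sqrt b}. \tag{5}$$

Order $\mathcal U_*$, and let the oracle of each subfamily return its first minimizer. Fix the random choices of an algorithm making at most $\nu$ calls, and run it on $\mathcal U_*$. Record the answers, together with the answer the oracle would give at the output point.

By Lemma 3(b), all recorded scenarios lie in $\mathcal U_S$ with probability at least $1-(\nu+1)p$ over $S$. In that event, each is also the first minimizer in $\mathcal U_S$ at the corresponding point. The run on $\mathcal U_S$ is then identical, and its output has payoff bounded by (4). By (5), this output is not $\varepsilon$-optimal. Averaging over the algorithm's random choices gives $2/3\le(\nu+1)p$, which proves (a).

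A subfamily with fewer than $1/p$ members is contained in some $\mathcal U_S$, again by Lemma 3(b). So (b) follows from (4) and (5). ∎

**Theorem 1.** *There are absolute constants $c,r_0,m_0>0$ such that, for $\varepsilon\le1/100$, $r\ge r_0$ and $m\ge m_0$,*
$$\ln Q(n,k,m,\varepsilon)\ge c\min\{\ln m,\ \varepsilon^{-2}\ln^2r\}.$$

*Proof.* Take $r_0=64^{h_0}$ and $m_0=\exp(4\cdot10^4h_0^2)$. Put
$$\bar h=\lfloor(\log_2r)/6\rfloor,\qquad\bar b=\lfloor(100\varepsilon)^{-2}\rfloor.$$
For $h_0\le h\le\bar h$ and $1\le b\le\bar b$, we have $h32^h\le64^h\le r$. Consequently $N\le2br\le n$ and $2\cdot32^h\le n/k$. Also $\varepsilon\le1/(100\sqrt b)$. So Proposition 1 applies.

Among these pairs, maximize $h^2b$ subject to $4\cdot10^4h^2b\le\ln m$. The pair $(h_0,1)$ is admissible, and increasing one parameter by one at most doubles $h^2b$. Hence the chosen pair is either $(\bar h,\bar b)$, or satisfies $8\cdot10^4h^2b>\ln m$. In both cases,
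$$h^2b=\Omega\big(\min\{\ln m,\ \varepsilon^{-2}\ln^2r\}\big).$$
Finally, $2/(3p)-1\ge p^{-1/2}=2^{\gamma h^2b/2}$. ∎

## 3 A multistart algorithm with a global guarantee

### 3.1 Preliminaries

For probability vectors $y,\pi$, let $D(y\|\pi)=\sum_iy_i\ln(y_i/\pi_i)$. Pinsker's inequality states that $D(y\|\pi)\ge\frac12\|y-\pi\|_1^2$. It implies that, for positive $\pi$, the function $D(\cdot\|\pi)$ is $1$-strongly convex on $\Delta$ in the $\ell_1$ norm.

Given a positive $\pi\in\Delta$, a step size $\eta>0$ and vectors $g_1,g_2,\dots$, define
$$x_t=\arg\max_{x\in\Delta_k}\Psi_t(x),\qquad\Psi_t(x)=\eta\sum_{\tau<t}g_\tau^\top x-D(x\|\pi). \tag{6}$$
Explicitly, $x_{t,i}=\min\{1/k,\ \theta\pi_i\exp(\eta\sum_{\tau<t}g_{\tau,i})\}$, where the normalizing constant $\theta$ can be found by sorting. The next bound is standard in online learning [25]. We include its short proof.

**Lemma 4.** *For any $g_1,\dots,g_T\in[0,2]^n$ and $y\in\Delta_k$,*
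$$\sum_{t=1}^Tg_t^\top(y-x_t)\le\frac{D(y\|\pi)}\eta+\frac{\eta T}2.$$

*Proof.* Put $z=x_{t+1}-x_t$. Strong concavity gives $\Psi_t(x_{t+1})\le\Psi_t(x_t)-\frac12\|z\|_1^2$. Also $g_t^\top z=(g_t-\mathbf e)^\top z\le\|z\|_1$. Therefore
$$\Psi_{t+1}(x_{t+1})\le\Psi_t(x_t)+\eta g_t^\top x_t+\eta^2/2.$$
Sum over $t$, and use $\Psi_1(x_1)\le0$ and $\Psi_{T+1}(y)\le\Psi_{T+1}(x_{T+1})$. ∎

### 3.2 Algorithmic scheme

Let $y$ be a global maximizer of (1). For every symmetric $U$,
$$y^\top Uy-x^\top Ux=(y-x)^\top(Ux+Uy). \tag{7}$$
Thus $Ux+Uy$ can play the part that a supergradient plays in a concave problem. The vector $Uy$ is unknown, but it is an average of columns of $U$. The algorithm guesses one column at each step. Enumerating the possible feedback of an online learner is a device used in [6]; here the feedback consists of a single vertex.

**Algorithm 1** (one run of the random-column method)

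1. Given a positive $\pi\in\Delta$ and $R\ge2$, set $\eta=\varepsilon/2$ and $T=\lceil8\varepsilon^{-2}\ln R\rceil$.
2. For $t=1,\dots,T$:
   - compute $x_t$ by (6), and obtain $U_t$ from the oracle at $x_t$;
   - draw a vertex $j_t$ from $\pi$, and set $g_t=U_tx_t+U_t\mathbf e_{j_t}$.
3. Return an iterate $\hat x$ with the largest value $F(x_t)=x_t^\top U_tx_t$.

Each step takes $O(n^2)$ operations, counting an exponential as one operation.

### 3.3 Theoretical guarantees

**Proposition 2.** *Suppose that some global maximizer $y$ of (1) satisfies $y\le R\pi$ coordinatewise. Then one run returns an $\varepsilon$-optimal point with probability at least $R^{-T}/2$.*

*Proof.* Write $v=v_k(\mathcal U)$. The run is a deterministic function of $(j_1,\dots,j_T)$. For the analysis, first suppose that these vertices are drawn independently from $y$.

Both $x_t$ and $U_t$ are determined by $j_1,\dots,j_{t-1}$. Hence (7) gives
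$$\mathbb E\big[g_t^\top(y-x_t)\mid j_1,\dots,j_{t-1}\big]=y^\top U_ty-x_t^\top U_tx_t\ge v-F(x_t).$$
Since $D(y\|\pi)\le\ln R$, Lemma 4 implies
$$\mathbb E[v-F(\hat x)]\le\frac1T\sum_{t=1}^T\mathbb E[v-F(x_t)]\le\frac{\ln R}{\eta T}+\frac\eta2\le\frac\varepsilon2.$$
The gap $v-F(\hat x)$ is nonnegative. By Markov's inequality, the successful sequences have probability at least $1/2$ under $y^{\otimes T}$. Every sequence is at least $R^{-T}$ times as likely under $\pi^{\otimes T}$. ∎

**Theorem 2.** *Let $\mathcal U$ be any family, with any adversary oracle.*

*(a) If $r\ge2$, repeated runs of Algorithm 1 find an $\varepsilon$-optimal point with probability at least $2/3$, using $\exp(O(\varepsilon^{-2}\ln^2r))$ calls.*

*(b) For $n\ge2$, a deterministic version uses $n^{O(\ln n/\varepsilon^2)}$ calls.*

*Proof.* Fix a global maximizer $y$. In every case we return the best point found. Under the hypothesis of Proposition 2, the probability that $\lceil3R^T\rceil$ independent runs all fail is at most $e^{-3/2}<1/3$.

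If $r=n/k$, take $\pi$ uniform and $R=r$. Then $y\le R\pi$, and the total of $T\lceil3r^T\rceil$ calls has the claimed size.

If $r=\varepsilon^2n$, we first guess the large entries of $y$. Put $\ell=\lceil\varepsilon^{-2}\rceil\le n$. For each nonnegative integer vector $z$ with $\mathbf e^\top z\le\ell$, define the probability vector
$$\pi_i^z=\frac{z_i+\ell/n}{\mathbf e^\top z+\ell}.$$
The number of such $z$ is
$$\binom{n+\ell}{\ell}\le(2en/\ell)^\ell\le(2er)^\ell.$$
For the choice $z_i=\lfloor\ell y_i\rfloor$, we have
$$\frac{y_i}{\pi_i^z}\le\frac{2(z_i+1)}{z_i+\ell/n}\le\frac{2n}\ell\le2r.$$
So it suffices to make $\lceil3R^T\rceil$ runs from each $\pi^z$, with $R=2r$. The logarithm of the total number of calls is $O((\ell+T)\ln r)$. This proves (a).

For (b), take $\pi$ uniform and $R=n$, and try all $n^T$ vertex sequences. At least one succeeds by Proposition 2. ∎

We can now state the main result.

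**Theorem 3.** *There are absolute constants $c,C,r_0,m_0>0$ such that, whenever $\varepsilon\le1/100$, $m\ge m_0$ and $r=\min\{n/k,\varepsilon^2n\}\ge r_0$,*
$$c\min\Big\{\ln m,\frac{\ln^2r}{\varepsilon^2}\Big\}\ \le\ \ln Q(n,k,m,\varepsilon)\ \le\ C\min\Big\{\ln m,\frac{\ln^2r}{\varepsilon^2}\Big\}.$$

*Proof.* By Theorems 1 and 2, it remains to show that $Q\le m+1$. After an arbitrary first query, always query a maximizer over $\Delta_k$ of the minimum of the payoffs revealed so far. This minimum is an upper bound for $F$. When an answer repeats, it equals $F$ at the query point, so that point is optimal. ∎

**Remark 1.** For general families, the gradient of the worst scenario is not enough. Let $n=4k$, choose $\sigma\in\{\pm1\}^n$ uniformly, and consider the scenarios
$$\tfrac15\big(\mathbf e\mathbf e^\top+(\sigma-\tau\mathbf e)(\sigma-\tau\mathbf e)^\top\big),\qquad-1\le\tau\le\tfrac12.$$
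Their entries lie in $[0,1]$. If $\sigma^\top x\le1/2$, the worst scenario has $\tau=\sigma^\top x$, payoff $1/5$ and gradient $2\mathbf e/5$. For fixed $x\in\Delta_k$, Hoeffding's inequality shows that this happens with probability at least $1-e^{-k/8}$. However, $v_k=1/4$ whenever $\sigma$ has at least $k$ positive entries, which holds with probability at least $1-e^{-n/8}$.

For fixed $\varepsilon<1/20$, a method that sees only these payoffs and gradients at feasible points therefore needs $e^{\Omega(n)}$ calls. Theorem 2 gives a bound independent of $n$.

## 4 Entropic regularization makes the cutting-set method nearly optimal

The cutting-set method [9, 23] optimizes against the scenarios seen so far and then asks for a new one. We show that it needs only quasi-polynomially many iterations once a small entropy term is added.

The argument works in any degree $d\ge1$. A *payoff of degree $d$* is a function
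$$q(x)=\sum_{i_1,\dots,i_d}f(i_1,\dots,i_d)\,x_{i_1}\cdots x_{i_d},\qquad0\le f\le1.$$
In this section, $F$ is the minimum of a nonempty compact set of such payoffs, and the oracle returns a minimizing payoff. Problem (1) is the case $d=2$. Since $q(x)$ is the mean of $f$ under $x^{\otimes d}$,
$$|q(x)-q(y)|\le\tfrac12\|x^{\otimes d}-y^{\otimes d}\|_1\le\tfrac d2\|x-y\|_1. \tag{8}$$
Let $H(x)=-\sum_ix_i\ln x_i$ and $L=1+\ln(n/k)$. On $\Delta_k$ we have $\ln k\le H\le\ln n$.

### 4.1 The regularized problem has few separated solutions

The next proof uses the conditioning argument of [4, 14, 24], which makes samples nearly independent. We combine it with the concavity of the regularizer and with Fano's inequality to count solutions.

**Lemma 5.** *Let $G$ be the minimum of finitely many payoffs of degree $d$. Let $\lambda,\alpha\in(0,1]$, and put*
$$\Phi=G+\lambda H,\qquad\delta=\lambda\alpha^2/32,\qquad T=\lceil16d/(\lambda\alpha)^2\rceil.$$
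*Suppose that $y_1,\dots,y_M\in\Delta_k$ satisfy $\Phi(y_i)\ge\max_{\Delta_k}\Phi-\delta$ for all $i$, and $\|y_i-y_j\|_1>\alpha$ for $i\ne j$. Then*
$$\ln M\le2+2dL+d^2\lambda^{-2}(2+\ln T).$$

*Proof.* Let $Z$ be uniform on $[1:M]$. Given $Z$, draw $J_1,J_2,\dots$ independently from $y_Z$. Consider the conditional mutual information
$$\mu_t=I(Z;J_{t+1}\mid J_1,\dots,J_t)=H(J_{t+1}\mid J_1,\dots,J_t)-H(J_1\mid Z).$$
By exchangeability, $\mu_t$ is nonincreasing. Moreover, $\mu_0\le L$.

Write $\mathbb E_t$ for expectation conditional on $J_1,\dots,J_t$, and put
$$\bar y=\mathbb E_t\,y_Z\in\Delta_k,\qquad P=\mathbb E_t\,y_Z^{\otimes d},\qquad\xi=\tfrac12\|P-\bar y^{\otimes d}\|_1.$$
Here $P$ is the conditional law of the next $d$ samples, and each of its marginals is $\bar y$. Every payoff satisfies $q(\bar y)\ge\mathbb E_tq(y_Z)-\xi$, so
$$G(\bar y)\ge\mathbb E_tG(y_Z)-\xi.$$
Near-optimality of the $y_i$ gives $\Phi(\bar y)\le\mathbb E_t\Phi(y_Z)+\delta$. Subtracting and averaging, we obtain
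$$\lambda\mu_t=\lambda\,\mathbb E[H(\bar y)-H(y_Z)]\le\delta+\mathbb E\xi. \tag{9}$$
By the inequalities of Jensen and Pinsker and the chain rule for entropy,
$$2(\mathbb E\xi)^2\le\mathbb E\,D(P\|\bar y^{\otimes d})=\sum_{i=0}^{d-1}(\mu_t-\mu_{t+i})\le d(\mu_t-\mu_{t+d}). \tag{10}$$

Set $a_u=\mu_{ud}-\delta/\lambda$. If $a_{u+1}>0$, then $a_u\ge a_{u+1}>0$, and (9) and (10) give
$$\frac1{a_{u+1}}-\frac1{a_u}\ge\frac{a_u-a_{u+1}}{a_u^2}\ge\frac{2\lambda^2}d.$$
Consequently,
$$\mu_{ud}\le\frac{\alpha^2}{32}+\frac d{2\lambda^2u}\qquad\text{for all }u\ge1. \tag{11}$$

Now take $t=Td$, so that $\mu_t\le\alpha^2/16$. Since $\mu_t=\mathbb E\,D(y_Z\|\bar y)$, Pinsker's inequality gives $\mathbb E\|y_Z-\bar y\|_1^2\le\alpha^2/8$. With probability at least $1/2$, the point $y_Z$ is therefore within $\alpha/2$ of $\bar y$. It is then the unique closest point among $y_1,\dots,y_M$.

Thus $Z$ can be recovered from the first $Td$ samples with probability at least $1/2$. Fano's inequality, monotonicity of $\mu_t$ and (11) yield
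$$\tfrac12\ln M-\ln2\le I(Z;J_1,\dots,J_{Td})=\sum_{t=0}^{Td-1}\mu_t\le d\Big(L+\frac{(T-1)\alpha^2}{32}+\frac{d(1+\ln T)}{2\lambda^2}\Big).$$
The result follows because $(T-1)\alpha^2/32\le d/(2\lambda^2)$. ∎

### 4.2 The number of cuts

**Algorithm 2** (entropic cutting-set method)

1. Set $\lambda=\varepsilon/(4L)$ and $F_1\equiv1$.
2. For $t=1,2,\dots$:
   - choose any global maximizer $x_t$ of $\Phi_t=F_t+\lambda H$ over $\Delta_k$;
   - obtain $q_t$ from the oracle at $x_t$;
   - if $q_t(x_t)\ge F_t(x_t)-3\varepsilon/4$, stop and return $x_t$;
   - otherwise set $F_{t+1}=\min\{F_t,q_t\}$.

As in the classical method, the subproblems are nonconvex. The next theorem counts iterations, and does not bound the cost of solving these subproblems.

**Theorem 4.** *Algorithm 2 returns an $\varepsilon$-optimal point after at most*
$$\exp\Big(O\Big(\frac{d^2L^2}{\varepsilon^2}\ln\frac{2dL}\varepsilon\Big)\Big)$$
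*iterations, whatever the number of scenarios.*

*Proof.* For every $y\in\Delta_k$, the choice of $x_t$ gives
$$F(y)\le F_t(y)\le F_t(x_t)+\varepsilon/4. \tag{12}$$
At termination, the right-hand side is at most $q_t(x_t)+\varepsilon=F(x_t)+\varepsilon$. So the output is $\varepsilon$-optimal.

Put $\alpha=\varepsilon/(2d)$ and $\delta=\lambda\alpha^2/32\le\varepsilon/4$. The numbers $\phi_t=\Phi_t(x_t)$ lie in $[\lambda\ln n,\,1+\lambda\ln n]$. Divide this interval into $\lceil1/\delta\rceil$ pieces of length at most $\delta$. Consider the nonterminal iterations whose values $\phi_t$ lie in one piece.

For two such iterations $\tau<t$, we have
$$q_\tau(x_t)\ge F_t(x_t)\ge F_\tau(x_\tau)-\delta-\lambda L>q_\tau(x_\tau)+\varepsilon/4.$$
The last step uses the failure of the stopping test at $\tau$. By (8), $\|x_t-x_\tau\|_1>\alpha$.

If $t_0$ is the first of these iterations, each of them also satisfies
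$$\Phi_{t_0}(x_t)\ge\phi_t\ge\phi_{t_0}-\delta.$$
Lemma 5, applied with $G=F_{t_0}$, therefore bounds their number. Multiplying by $\lceil1/\delta\rceil$ and adding the terminal iteration gives the claim. ∎

For $d=2$, $k=1$ and $n^{-0.49}\le\varepsilon\le1/100$, the exponent is within a factor $O(\ln\ln n+\ln(1/\varepsilon))$ of the lower bound in Theorem 1.

**Remark 2.** With $\lambda=0$ and unfavorable tie-breaking, the method is exponential. Let $k=d=1$, $\varepsilon<1/2$, and let $4$ divide $n$. Take the constant payoff $1/2$, together with the payoffs $1-\sum_{i\in W}x_i$ for all $|W|=n/4$. A first query at the uniform vector reveals the constant.

A random set $S$ of size $n/4$ meets a fixed $W$ in more than $n/8$ points with probability at most $e^{-n/32}$, by Hoeffding's inequality. Until $e^{n/32}$ sets have been revealed, some $x(S)$ therefore maximizes $F_t$, with value $1/2$. Its true payoff is $0$, so the method does not stop.

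## 5 Consequences

The first consequence is an approximate Helly theorem for nonconvex quadratic inequalities.

**Corollary 1.** *For $n\ge2$, every family $\mathcal U$ has a subfamily $\mathcal U'$ with $v_k(\mathcal U')\le v_k(\mathcal U)+\varepsilon$ and*
$$\ln|\mathcal U'|=O\big(\varepsilon^{-2}\min\{\ln^2n,\ L^2\ln(2L/\varepsilon)\}\big).$$
*For $\varepsilon\le1/100$ and $r\ge r_0$, some graph families require $\ln|\mathcal U'|=\Omega(\varepsilon^{-2}\ln^2r)$.*

*Proof.* Let $\mathcal U'$ consist of the scenarios revealed by the deterministic algorithm of Theorem 2(b), or by Algorithm 2. The same run is a valid run for $\mathcal U'$, and its output $\hat x$ has the same payoff in both families. Hence
$$v_k(\mathcal U')\le F(\hat x)+\varepsilon\le v_k(\mathcal U)+\varepsilon.$$
The lower bound is Proposition 1(b) with $(h,b)=(\bar h,\bar b)$. ∎

Weighted solutions can also be rounded to vertex sets. Let $e_{\mathcal G}(S)$ be the number of edges of $\mathcal G$ inside $S$.

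**Corollary 2.** *Consider a family of $m$ graphs, and suppose that $k\ge3\varepsilon^{-2}\ln(24mn)$. From an $\varepsilon$-optimal point one obtains, without further calls and with probability at least $5/6$, a set $S$ of $k$ vertices such that*
$$\min_{\mathcal G}e_{\mathcal G}(S)\ge\max_{|S'|=k}\min_{\mathcal G}e_{\mathcal G}(S')-4\varepsilon k^2.$$

*Proof.* Let $x$ be the given point. Select each vertex $i$ independently with probability $kx_i$, and let $z$ be the indicator vector of the selection divided by $k$. For fixed $u\in[0,1]^n$, Bernstein's inequality gives
$$\mathbb P\big(|u^\top(z-x)|>\varepsilon\big)\le2e^{-\varepsilon^2k/3}.$$
With probability at least $5/6$, the deviation is at most $\varepsilon$ for $u=\mathbf e$ and for all $mn$ rows of the scenarios. Each payoff then changes by $|(z+x)^\top U(z-x)|\le3\varepsilon$.

Add or remove at most $\varepsilon k$ vertices to obtain a set $S$ of size $k$. This changes each payoff by at most another $3\varepsilon$, so $F(x(S))\ge v_k-7\varepsilon$. The claim follows from the identity
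$$x(S)^\top U_{\mathcal G}\,x(S)=2e_{\mathcal G}(S)/k^2+1/(2k).\qquad∎$$

For groups of linear size and fixed accuracy, a bounded number of rounds thus solves the discrete game approximately, even against $e^{\Omega(n)}$ graphs.

Finally, the upper bound is not tied to the simplex.

**Corollary 3.** *Let $P$ be the convex hull of $n\ge2$ given points. Consider a nonempty compact set of quadratic functions, each taking values in $[0,1]$ on $P$. Their minimum can be maximized over $P$ to accuracy $\varepsilon$, deterministically, with $n^{O(\ln n/\varepsilon^2)}$ calls to an oracle returning a minimizing function.*

*Proof.* Let the points be $w_1,\dots,w_n$. For each function $q$ and all $x\in\Delta$, we have $q(\sum_ix_iw_i)=x^\top Ax$, where
$$A_{ij}=2q\Big(\frac{w_i+w_j}2\Big)-\frac{q(w_i)+q(w_j)}2\in[-1,2].$$
Apply Theorem 2(b) to the matrices $(A+\mathbf e\mathbf e^\top)/3$, with $k=1$ and accuracy $\varepsilon/3$. ∎

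## 6 Conclusion

At fixed accuracy, the Motzkin–Straus game against a hidden adversary can be solved globally in quasi-polynomially many rounds, however many scenarios the adversary has. The exponent is optimal up to a constant factor. It is attained by a multistart method, and nearly attained by the cutting-set method with an entropy term.

These are additive guarantees for the game (1). They do not give an efficient exact algorithm for the maximum common clique problem, which is NP-hard already for one graph. The constants in the lower bound are also very large.

Three questions remain open: the precise complexity for accuracies well below $n^{-1/2}$, whether the extra logarithm in Theorem 4 is necessary, and whether its quadratic dependence on the degree is optimal.
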